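# K-means Clustering Using Coordinated Matrix Sparsification: How Many Entries per Point Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of an iteration of Lloyd's heuristic for k-means is governed by the number of non-zero entries of the data matrix $A$. We ask how many entries must survive if we may only delete and rescale entries, and the cost of every clustering must be preserved within a factor $1\pm\epsilon$. Suppose that $\|A\|_F^2$ is at most $\kappa$ times the optimal k-means cost. We give a one-pass sampling scheme that keeps $e^{O(1/\sqrt\epsilon)}\kappa\log k$ entries per row on average. Earlier bounds were at least linear in $k$, even for $\kappa=2$. Conversely, for small $\epsilon$, $\kappa\ge2$ and $k\ge2^{1/\sqrt\epsilon}\kappa$, we construct matrices that require $e^{\Omega(1/\sqrt\epsilon)}\kappa\log(k/\kappa)$ entries per row. This lower bound applies to every matrix that keeps the zeros of $A$, even if costs need only be preserved up to a common additive shift. If in addition $\kappa\le k^{0.99}$, the two bounds agree up to the constant in the exponent.

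## 1. Introduction

K-means clustering partitions $n$ points into $k$ groups so as to minimize the total squared distance from the points to their group means. It is usually solved with Lloyd's heuristic (Lloyd, 1982). Each iteration multiplies the data matrix $A\in\mathbb R^{n\times d}$ by $k$ vectors, so a sparser matrix gives faster iterations.

Three kinds of methods reduce the number of values stored per point.

The first is random projection. Projecting to $O(\epsilon^{-2}\log(k/\epsilon))$ dimensions preserves the cost of every clustering (Makarychev et al., 2019; see also Becchetti et al., 2019). The new coordinates are mixtures of the old ones, so the features, signs and zeros of the data are lost.

The second is feature selection, which keeps and rescales whole columns (Boutsidis et al., 2015). Here $O(k/\epsilon^2)$ columns suffice (Cohen et al., 2015).

The third keeps and rescales individual entries. It originates in low-rank and spectral approximation (Achlioptas & McSherry, 2007; Braverman et al., 2021), and Pourkamali-Anaraki & Becker (2017) applied it to k-means after preconditioning. The closest work to ours is that of Sinha (2018). It shows that $O(nk/\epsilon^9+d\log^4n)$ independently sampled entries preserve near-optimal clusterings, provided that the top $k/\epsilon$ singular values carry at most half of $\|A\|_F^2$. That paper asks how sparse the matrix can be made, what the dependence on $\epsilon$ should be, and whether $\gamma$-approximate solutions transfer for every $\gamma$.

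To our knowledge, all earlier worst-case guarantees for selecting columns or entries keep at least of order $k$ entries per row. We show that the number needed is controlled by the ratio $\|A\|_F^2/\mathrm{opt}_k(A)$, where $\mathrm{opt}_k(A)$ is the optimal cost. Let $\kappa$ be an upper bound on this ratio. The hypothesis of Sinha (2018) allows $\kappa=2$. Our contributions are the following.

- We show that $e^{O(1/\sqrt\epsilon)}\kappa\log k$ entries per row, on average, preserve the cost of every $k$-clustering within $1\pm\epsilon$ (Theorem 2). There is no additive term depending on $d$, and $\gamma$-approximate solutions transfer for every $\gamma\ge1$ (Corollary 1).
- For small $\epsilon$, $\kappa\ge2$ and $k\ge2^{1/\sqrt\epsilon}\kappa$, we show that $e^{\Omega(1/\sqrt\epsilon)}\kappa\log(k/\kappa)$ entries per row can be necessary, however they are chosen and rescaled (Theorem 3). If also $\kappa\le k^{0.99}$, the worst-case number of entries per row is therefore
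$$e^{\Theta(1/\sqrt\epsilon)}\,\kappa\log k .$$
In particular, no bound of the form $k^{o(1)}\mathrm{poly}(1/\epsilon)$ holds, even for $\kappa=2$. This separates sparsification from random projection.
- We show that sparsifiers which roughly preserve the centroid of the data, as independent sampling does, can need $\Omega(k\kappa/\epsilon)$ entries per row for small $\epsilon$ (Proposition 1).

The upper bound uses three existing ideas. All rows share one random number per column, as in threshold sampling for inner products (Daliri et al., 2024). The estimator in that work uses weights that depend on both vectors, so it does not yield a matrix on which k-means can be run. We instead give each entry a weight function that turns slowly with the logarithm of its magnitude. Slow rotation across logarithmic scales is a classical way to build near-isometries (John, 1961; Kalton, 2003; Mahabadi et al., 2018). Finally, as in Makarychev et al. (2019), we control all clusterings through pairwise estimates that each fail with probability $1/\mathrm{poly}(k)$.

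Section 2 fixes notation and defines the sampling scheme. Section 3 states the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation and a concentration inequality

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{nnz}$ for the number of non-zero entries. The rows of $A$ are $a_1,\dots,a_n$, and $A_r$ is a best rank $r$ approximation of $A$. For a set $T$ of coordinates, $\mathbf 1_T$ is its indicator vector, and $x|_T$ is $x$ with the coordinates outside $T$ set to zero. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Theorem 1** (Talagrand, 1995; see Ledoux, 2001, Corollary 4.10). *Let $z$ have independent coordinates, each confined to an interval of length $\beta$. If $f$ is convex and 1-Lipschitz and $m_f$ is a median of $f(z)$, then $\Pr(|f(z)-m_f|\ge t)\le4e^{-t^2/(4\beta^2)}$ for all $t\ge0$.*

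Take $f=\|\cdot\|$. Integrating the tail gives $\mathbb E(f-m_f)^2\le16\beta^2$ and $\mathbb E\,e^{(f-m_f)^2/(64\beta^2)}\le19/15$. The first bound implies $|m_f-(\mathbb Ef^2)^{1/2}|\le4\beta$. Hence
$$\mathbb E\exp\left(\frac{\big(\|z\|-(\mathbb E\|z\|^2)^{1/2}\big)^2}{128\beta^2}\right)\le\frac{19}{15}e^{1/4}\le2. \tag{1}$$

### 2.2. K-means clustering

A *$k$-clustering* $\mathcal C$ is a partition of the rows into at most $k$ parts. Let $P_{ij}=1/|C|$ if $i$ and $j$ lie in the same part $C$, and $P_{ij}=0$ otherwise. Then
$$\mathrm{cost}(A,\mathcal C)=\|A-PA\|_F^2=\frac12\sum_{i,j}P_{ij}\|a_i-a_j\|^2. \tag{2}$$
The matrix $P$ is an orthogonal projection, its rows sum to one, and $\|P\|_F\le\sqrt k$. The minimum cost satisfies $\mathrm{opt}_k(A)\ge\|A-A_k\|_F^2$.

### 2.3. Matrix sparsification

**Definition 1.** A matrix $B\in\mathbb R^{n\times d}$ is a *$(k,\epsilon)$-sparsifier* of $A$ if $B(i,j)=0$ whenever $A(i,j)=0$, and there is a real number $\Delta$ such that every $k$-clustering $\mathcal C$ satisfies
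$$|\mathrm{cost}(B,\mathcal C)+\Delta-\mathrm{cost}(A,\mathcal C)|\le\epsilon\,\mathrm{cost}(A,\mathcal C).$$
Let $s(k,\kappa,\epsilon)$ be the infimum of all $s$ such that every matrix $A$ with $\|A\|_F^2\le\kappa\,\mathrm{opt}_k(A)$, of any size $n\times d$, has a $(k,\epsilon)$-sparsifier with at most $sn$ non-zero entries.

The cost condition follows the projection-cost preserving sketches of Cohen et al. (2015). We allow a shift of either sign because independent sampling inflates all costs. The definition is permissive, which strengthens the lower bound. Our upper bound uses only $\Delta=0$ and non-negative rescaling.

#### 2.3.1. Coordinated sampling scheme

Fix $R>1$ and $M\ge1$. For integers $i\ge0$, let
$$h_i(u)=R^{i/2}\,\mathbf 1[u\le R^{-i}],\qquad u\in[0,1].$$
These are non-negative unit vectors in $L^2[0,1]$, and $h_0\equiv1$. For $\tau=i+\alpha$ with $0\le\alpha<1$, let
$$w_\tau=\frac{(1-\alpha)h_i+\alpha h_{i+1}}{\|(1-\alpha)h_i+\alpha h_{i+1}\|_{L^2}}.$$
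The square of the denominator is $(1-\alpha)^2+\alpha^2+2\alpha(1-\alpha)R^{-1/2}\ge1/2$.

Draw $u_1,\dots,u_d$ independently and uniformly from $[0,1]$. Define a random map $F:\mathbb R^d\to\mathbb R^d$ by $F(x)_j=0$ if $x_j=0$, and otherwise
$$F(x)_j=x_j\,w_{\tau_j(x)}(u_j),\qquad \tau_j(x)=\max\left\{0,\ \log_R\frac{\|x\|^2}{RM\,x_j^2}\right\}. \tag{3}$$
The same numbers $u_j$ are used for every $x$.

## 3. An algorithm for k-means clustering using coordinated sparsification

Independent sampling gives each entry a random weight of mean one. The weights in equation (3) have *mean square* one, so $F(x)$ is usually far from $x$. This does no harm, because by equation (2) only distances between rows matter.

> **Algorithm 1.** K-means clustering using coordinated sparsification
>
> **Input:** $A$, $k$, parameters $\kappa\ge1$ and $\epsilon,\delta\in(0,1)$, and a $\gamma$-approximation k-means algorithm.
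>
> **Output:** A $k$-clustering of the rows of $A$.
>
> 1. Set $R=e^{8/\sqrt\epsilon}$ and $M=C_0\,\kappa\,\epsilon^{-3}\ln(12k/\delta)$, where $C_0$ is a large absolute constant.
> 2. Let $\tilde A$ have rows $F(a_1),\dots,F(a_n)$.
> 3. Run the $\gamma$-approximation algorithm on $\tilde A$ and return its clustering.

Step 2 treats the rows one at a time and takes $O(\mathrm{nnz}(A)+n+d)$ operations. A Lloyd iteration on $\tilde A$ takes $O(k(\mathrm{nnz}(\tilde A)+n+d))$ operations.

## 4. Analysis of algorithm

We first show that $F$ changes each distance by a small relative bias plus a subgaussian fluctuation. We then show that no $k$-clustering can collect much of this fluctuation. Throughout, $R$ and $M$ are as in Algorithm 1.

### 4.1. Relation between distances in $\tilde A$ and $A$

**Lemma 1.** *For all $\tau,\tau'\ge0$, all $x\ne0$ and all $j$, the following hold.*

*(i) $\|w_\tau-w_{\tau'}\|_{L^2}\le2|\tau-\tau'|$.*

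*(ii) $\Pr(F(x)_j\ne0)\le R^2Mx_j^2/\|x\|^2$.*

*(iii) $F(x)_j$ is confined to an interval of length $\sqrt{2/M}\,\|x\|$.*

*Proof.* The curve $\tau\mapsto w_\tau$ is continuous. Between consecutive integers, it is the normalization of a curve with speed $\|h_{i+1}-h_i\|_{L^2}\le\sqrt2$ and norm at least $1/\sqrt2$. Its speed is therefore at most 2, which proves (i).

For (ii) and (iii), assume $x_j\ne0$ and put $\tau=\tau_j(x)$. If $\tau=0$, then $F(x)_j=x_j$ is constant and $RMx_j^2\ge\|x\|^2$, so both claims hold. If $\tau>0$, then $R^\tau=\|x\|^2/(RMx_j^2)$. The support of $w_\tau$ has measure $R^{-\lfloor\tau\rfloor}\le R^{1-\tau}$, which gives (ii). Also $0\le w_\tau\le\sqrt2R^{(\tau+1)/2}$, which gives (iii). ∎

The next lemma explains the choice of $R$: the bias is quadratic in $1/\ln R$.

**Lemma 2.** *For all $x,y$, we have $\mathbb E\|F(x)\|^2=\|x\|^2$ and*
$$\big|\mathbb E\|F(x)-F(y)\|^2-\|x-y\|^2\big|\le\frac{16}{\ln^2R}\|x-y\|^2=\frac\epsilon4\|x-y\|^2.$$

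*Proof.* Each $w_\tau$ is a unit vector. This gives the first claim, and shows that coordinates with $x_jy_j=0$ contribute no error. For any other coordinate,
$$\mathbb E(F(x)_j-F(y)_j)^2=(x_j-y_j)^2+x_jy_j\|w_{\tau_j(x)}-w_{\tau_j(y)}\|_{L^2}^2.$$
Put $p_j=|x_j|/\|x\|$ and $q_j=|y_j|/\|y\|$. By equation (3), $|\tau_j(x)-\tau_j(y)|\le2|\ln(p_j/q_j)|/\ln R$. The inequality $|t|\le|\sinh t|$ gives $pq\ln^2(p/q)\le(p-q)^2$. By Lemma 1(i), the total error is at most $16/\ln^2R$ times
$$\|x\|\|y\|\sum_j(p_j-q_j)^2\le2\|x\|\|y\|-2\langle x,y\rangle\le\|x-y\|^2.\qquad∎$$

Define the fluctuation and its normalized square by
$$\xi(x,y)=\Big|\|F(x)-F(y)\|-\big(\mathbb E\|F(x)-F(y)\|^2\big)^{1/2}\Big|,\qquad X(x,y)=\frac{M\,\xi(x,y)^2}{256(\|x\|+\|y\|)^2},$$
with $X(0,0)=0$. The coordinates of $F(x)-F(y)$ are independent. Lemma 1(iii) and inequality (1) therefore give
$$\mathbb E\,e^{X(x,y)}\le2. \tag{4}$$

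**Lemma 3.** *For all $x,y$, we have $\big|\|F(x)-F(y)\|-\|x-y\|\big|\le\frac\epsilon4\|x-y\|+\zeta(x,y)$, where $\zeta\ge0$ is given by*
$$\zeta(x,y)^2=\frac{2^{14}}{\epsilon M}\Big(\|x\|^2X(x,0)+\|y\|^2X(y,0)+\|x\|\|y\|X(x,y)\Big).$$

*Proof.* By symmetry, assume $\|y\|\le\|x\|$.

Suppose first that $\|y\|\ge\epsilon\|x\|/16$. Then $(\|x\|+\|y\|)^2\le64\|x\|\|y\|/\epsilon$, so $\xi(x,y)\le\zeta(x,y)$. The claim follows from Lemma 2.

Otherwise, the triangle inequality bounds the left side by
$$\big|\|F(x)\|-\|x\|\big|+\|F(y)\|+\|y\|\le\xi(x,0)+\xi(y,0)+2\|y\|.$$
Here $\xi(x,0)+\xi(y,0)\le\zeta(x,y)$, and $2\|y\|\le\epsilon\|x\|/8\le\epsilon\|x-y\|/4$. ∎

### 4.2. From distances to clusterings

**Lemma 4.** *Let $t=\ln(12k/\delta)$. With probability at least $1-2\delta/3$, the matrix $P$ of every $k$-clustering satisfies*
$$\sum_{i,j}P_{ij}\,\zeta(a_i,a_j)^2\le\frac{2^{16}\,t}{\epsilon M}\|A\|_F^2.$$

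*Proof.* Put $r_i=\|a_i\|$, $X_i=X(a_i,0)$, $X_{ij}=X(a_i,a_j)$ and $W=\|A\|_F^2$. We may assume $W>0$. Since $P$ is symmetric with row sums one, it suffices to show that
$$2\sum_ir_i^2X_i+\sum_{i,j}P_{ij}r_ir_jX_{ij}\le4tW.$$

By convexity and (4), $\mathbb E\exp(\sum_ir_i^2X_i/W)\le2$. Hence $\sum_ir_i^2X_i\le tW$, except with probability at most $\delta/3$.

Next let $Y=\sum_{i,j}r_i^2r_j^2(X_{ij}-t)_+^2$, which does not depend on the clustering. By (4),
$$\mathbb E(X_{ij}-t)_+^2\le\int_0^\infty4v\,e^{-t-v}\,dv=\frac{\delta}{3k}.$$
Hence $Y\le W^2/k$, except with probability at most $\delta/3$. On this event, Cauchy–Schwarz gives, for every $P$,
$$\sum_{i,j}P_{ij}r_ir_jX_{ij}\le t\,r^\top Pr+\|P\|_F\sqrt Y\le(t+1)W.$$
The total is at most $(3t+1)W\le4tW$. ∎

### 4.3. Main upper bound

**Theorem 2.** *Let $A$ be any matrix, and let $k\ge1$, $\kappa\ge1$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the matrix $\tilde A$ of Algorithm 1 satisfies*
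$$\mathrm{nnz}(\tilde A)=O\big(n\,\kappa\,\epsilon^{-3}e^{16/\sqrt\epsilon}\ln(12k/\delta)\big),$$
*and every $k$-clustering $\mathcal C$ satisfies*
$$|\mathrm{cost}(\tilde A,\mathcal C)-\mathrm{cost}(A,\mathcal C)|\le\epsilon\max\big\{\mathrm{cost}(A,\mathcal C),\ \|A\|_F^2/\kappa\big\}.$$
*On this event, if $\|A\|_F^2\le\kappa\,\mathrm{opt}_k(A)$, then $\tilde A$ is a $(k,\epsilon)$-sparsifier with $\Delta=0$.*

*Proof.* By Lemma 1(ii), the number $N_i$ of non-zero entries in row $i$ is a sum of independent indicators with mean at most $\mu=R^2M$. Thus $\mathbb Ee^{N_i}\le e^{2\mu}$, and by convexity $\mathbb Ee^{\mathrm{nnz}(\tilde A)/n}\le e^{2\mu}$. So $\mathrm{nnz}(\tilde A)\le3\mu n$, except with probability at most $e^{-\mu}\le\delta/3$.

By equation (2), the square root of the cost is a weighted Euclidean norm of the pairwise distances. On the event of Lemma 4, Lemma 3 and Minkowski's inequality give
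$$\Big|\sqrt{\mathrm{cost}(\tilde A,\mathcal C)}-\sqrt{\mathrm{cost}(A,\mathcal C)}\Big|\le\frac\epsilon4\sqrt{\mathrm{cost}(A,\mathcal C)}+\frac{\epsilon}{12}\frac{\|A\|_F}{\sqrt\kappa},$$
provided $C_0\ge144\cdot2^{15}$. Let $H$ be the maximum in the statement. The right side is at most $\epsilon\sqrt H/3$, so the two costs differ by at most $(2\epsilon/3+\epsilon^2/9)H\le\epsilon H$. ∎

Applying the theorem to the returned clustering and to an optimal one gives the following.

**Corollary 1.** *Suppose $\|A\|_F^2\le\kappa\,\mathrm{opt}_k(A)$. For every $\gamma\ge1$, with probability at least $1-\delta$, Algorithm 1 returns a clustering whose cost on $A$ is at most $\gamma\frac{1+\epsilon}{1-\epsilon}\mathrm{opt}_k(A)$.*

## 5. Lower bounds

Our hard matrix contains the normalized indicator vectors of a binary tree of intervals. The argument has three steps.

1. A sparsifier must treat the top and bottom levels of the tree almost identically if the depth is a small multiple of $1/\sqrt\epsilon$.
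2. Rows with small holes force it to spread its mass evenly at the bottom level.
3. Hence the mean of the top rows is spread out. This forces the top rows themselves to have many non-zero entries.

### 5.1. The hard matrix

Let $c_0\le1/2$ be a small absolute constant, fixed in Section 5.5. Let $\epsilon_0$ be sufficiently small in terms of $c_0$. Assume $\epsilon\le\epsilon_0$, $\kappa\ge2$ and $k\ge2^{1/\sqrt\epsilon}\kappa$. Set
$$L=2\Big\lfloor\frac{c_0}{2\sqrt\epsilon}\Big\rfloor,\qquad \eta=\epsilon L,\qquad q=\lfloor\kappa\rfloor,\qquad m=\Big\lfloor\frac{\log_2(k/\kappa)}{2L}\Big\rfloor,\qquad D=2^{L+1}qm.$$
Then $L\ge4$, $m\ge1$ and $\eta\le L\eta\le c_0^2$.

Divide $\{1,\dots,D\}$ into consecutive *blocks* of size $m$. For $0\le t\le L$, also divide it into consecutive *level $t$ intervals* of size $2^tqm$. Level 0 intervals are *leaves*, and each consists of $q$ blocks. The two level $L$ intervals are *roots*, and we regard them as siblings.

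The rows come in the following *types*. Each type $v$ has a vector $x_v$ and a weight $\omega_v$.

- For each interval $S$, let $x_S=\mathbf 1_S/\sqrt{|S|}$ and $\omega_S=|S|/D$.
- For each block $I$ and each $Z\subseteq I$, there is a *hole type* $(I,Z)$. With $S$ the leaf containing $I$, let $x_{I,Z}=\mathbf 1_{S\setminus Z}/\sqrt{|S|}$ and $\omega_{I,Z}=2^{-m}m/D$.

Each level has total weight one, and so do the hole types. The number of types is at most
$$2^{L+2}+2^{L+1+m}q\le2^{L+2+m}\kappa\le2^{2Lm-1}\kappa\le k/2.$$

Let $r=\lceil k/\epsilon\rceil$, and let $N>4r$ be a multiple of $2^mD$. Let $A'$ contain $N\omega_v$ copies of each $x_v$, and put
$$A=\begin{pmatrix}A'&0\\0&\lambda\,\mathrm{Id}_N\end{pmatrix},\qquad\lambda^2=\frac{4(L+2)}\kappa.$$
This matrix has $n=N(L+3)$ rows and at least $N$ singular values equal to $\lambda$. Therefore
$$\|A\|_F^2\le3N(L+2)<\kappa\lambda^2(N-r)\le\kappa\|A-A_r\|_F^2\le\kappa\,\mathrm{opt}_k(A). \tag{5}$$

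Let $B$ be any $(k,\epsilon)$-sparsifier of $A$, and let $B'$ be its upper left block. Let $\mathcal C_0$ be the partition of the rows of $A'$ by type, so that $\mathrm{cost}(A',\mathcal C_0)=0$. Let $\mathcal C$ be any partition of these rows into at most $k-1$ parts.

Extend both partitions by making the last $N$ rows one further part, whose cost in $A$ is at most $\lambda^2N$. Subtracting the two instances of Definition 1 cancels $\Delta$ and the cost of that part. Since $2\epsilon\lambda^2\le12\eta/\kappa$, we obtain
$$|\mathrm{cost}(B',\mathcal C)-\mathrm{cost}(B',\mathcal C_0)-\mathrm{cost}(A',\mathcal C)|\le\epsilon\,\mathrm{cost}(A',\mathcal C)+12N\eta/\kappa. \tag{6}$$

Let $y_v$ be the mean of the rows of $B'$ of type $v$. It vanishes wherever $x_v$ does. For a partition $\mathcal G$ of the types into groups, put
$$\Phi_y(\mathcal G)=\sum_{G\in\mathcal G}\ \min_{z}\sum_{v\in G}\omega_v\|y_v-z\|^2,$$
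and define $\Phi_x$ in the same way. Merging the types in each group raises the cost of $B'$ by exactly $N\Phi_y(\mathcal G)$. So (6) gives
$$|\Phi_y(\mathcal G)-\Phi_x(\mathcal G)|\le\epsilon\,\Phi_x(\mathcal G)+12\eta/\kappa. \tag{7}$$
The right side is always $O(\eta)$, because $\Phi_x\le L+2$.

In the groupings below, types that are not mentioned stay alone. A group $\{v,v'\}$ contributes $\frac{\omega_v\omega_{v'}}{\omega_v+\omega_{v'}}\|y_v-y_{v'}\|^2$ to $\Phi_y$.

### 5.2. Relation between the top and bottom levels

Define $g_t=\sum_S\sqrt{\omega_S}\,y_S$, where the sum is over the intervals of level $t$. The summands have disjoint supports.

**Lemma 5.** *We have $\sum_{t=0}^L\big|\|g_t\|^2-1\big|=O(\eta)$ and $\|g_L-g_0\|=O(c_0)$.*

*Proof.* Choose a set $\mathcal T$ of levels, and pair each interval at those levels with its sibling. Siblings have disjoint supports, so
$$\Phi_y=\tfrac12\sum_{t\in\mathcal T}\|g_t\|^2,\qquad\Phi_x=\tfrac12|\mathcal T|.$$
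Applying (7) to $\mathcal T=\{t:\|g_t\|>1\}$ and to its complement proves the first claim.

Let $S^+$ be the parent of $S$, so that $\omega_{S^+}=2\omega_S$. By disjointness of supports, $\langle g_t,g_{t+1}\rangle=\sqrt2\sum_S\omega_S\langle y_S,y_{S^+}\rangle$, where $S$ ranges over level $t$. Hence
$$\sum_S\omega_S\|y_S-y_{S^+}\|^2=\|g_t\|^2+\|g_{t+1}\|^2-\sqrt2\langle g_t,g_{t+1}\rangle.$$
For the vectors $x_S$, the corresponding sum equals $2-\sqrt2$.

The pairs $\{S,S^+\}$ split into four matchings, according to the parity of the level of $S$ and whether $S$ is a left or right child. Each pair contributes $\frac23\omega_S\|y_S-y_{S^+}\|^2$. Adding (7) over the four matchings gives
$$\sum_{t<L}\Big(\|g_t\|^2+\|g_{t+1}\|^2-\sqrt2\langle g_t,g_{t+1}\rangle\Big)=(2-\sqrt2)L+O(\eta).$$
With the first claim, this yields $\sum_{t<L}\langle g_t,g_{t+1}\rangle=L+O(\eta)$, and so $\sum_{t<L}\|g_{t+1}-g_t\|^2=O(\eta)$. By Cauchy–Schwarz, $\|g_L-g_0\|=O(\sqrt{L\eta})=O(c_0)$. ∎

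### 5.3. Spread of the bottom level

**Lemma 6.** *For every $T\subseteq\{1,\dots,D\}$, we have $\|g_0|_T\|\le\sqrt{|T|/D}+O(\sqrt\eta)$.*

*Proof.* Expectations are over a uniform block $I$ and a uniform subset $Z\subseteq I$, which is the distribution given by the weights of the hole types. Let $S$ be the leaf containing $I$, and put $f_{I,Z}=y_S-y_{I,Z}$.

Let $\mathcal G_1$ group together all hole types of each leaf. Let $\mathcal G_2$ also add the leaf's own type to that group. The hole types of a leaf have the same total weight as the leaf. Writing $V=\mathbb E\big\|\mathbb E[f_{I,Z}\mid S]\big\|^2$, we get
$$\Phi_y(\mathcal G_1)=\mathbb E\|f_{I,Z}\|^2-V,\qquad\Phi_y(\mathcal G_2)=\mathbb E\|f_{I,Z}\|^2-V/2.$$
Thus $\mathbb E\|f_{I,Z}\|^2=2\Phi_y(\mathcal G_2)-\Phi_y(\mathcal G_1)$.

The same identities hold for $x$, where $\mathbb E\|x_S-x_{I,Z}\|^2=1/(2q)$. In particular, both values of $\Phi_x$ are at most $1/(2q)$. Using (7) with $q\le\kappa$ and $\epsilon\le\eta$,
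$$\mathbb E\|f_{I,Z}\|^2\le\frac{1+O(\eta)}{2q}.$$

The vector $y_{I,Z}$ vanishes on $Z$. So $f_{I,Z}=y_S|_Z+e_{I,Z}$, where $e_{I,Z}$ vanishes on $Z$. Given $S$, each of its coordinates lies in $Z$ with probability $1/(2q)$. By Lemma 5,
$$\mathbb E\|y_S|_Z\|^2=\frac{\|g_0\|^2}{2q}\ge\frac{1-O(\eta)}{2q}.$$
Subtracting the last two displays gives $\mathbb E\|e_{I,Z}\|^2=O(\eta/q)$.

Now pair $(I,Z)$ with $(I,Z')$, where $Z'=Z\triangle(T\cap I)$. The type stays alone if $Z'=Z$. For this grouping,
$$\Phi_y=\tfrac14\,\mathbb E\|f_{I,Z}-f_{I,Z'}\|^2,\qquad\Phi_x=\frac{|T|}{4qD}.$$
So (7) gives $\mathbb E\|f_{I,Z}-f_{I,Z'}\|^2\le(|T|/D+O(\eta))/q$. On the other hand,
$$\|y_S|_{T\cap I}\|=\|y_S|_Z-y_S|_{Z'}\|\le\|f_{I,Z}-f_{I,Z'}\|+\|e_{I,Z}\|+\|e_{I,Z'}\|.$$
The mean square of the left side is $\|g_0|_T\|^2/q$, and $(I,Z')$ has the same distribution as $(I,Z)$. Minkowski's inequality completes the proof. ∎

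### 5.4. From the mean to the individual rows

Sparse rows can have a dense mean, and the shift $\Delta$ could hide their variance. The next lemma shows that such rows can be clustered profitably according to their supports.

**Lemma 7.** *Let $b$ be uniform on a finite list of vectors in $\mathbb R^D$, with mean $y$ satisfying $\|y\|\le2$ and $\|y\|_1\ge\sqrt D/12$. Let $1\le m\le\ell\le D$ be integers and let $0<\rho\le10^{-4}$. Suppose that every partition of the list into at most $(e\ell/m)^m$ parts has cost per vector at least $\mathbb E\|b-y\|^2-\rho$. Then*
$$\mathbb E\,\mathrm{nnz}(b)\ge10^{-4}\min\{mD/\ell,\ \ell/\rho\}.$$

*Proof.* Let $U$ be the support of $b$, and put $s=\mathbb E|U|>0$ and $\theta=\ell/D$. Assume $s<10^{-4}mD/\ell$, since otherwise we are done. Choose $\sigma\in\{\pm1\}^D$ with $\langle y,\sigma\rangle=\|y\|_1$.

Consider a sublist $C$ with relative size $\pi$ and mean $y_C$. Splitting it off lowers the cost per vector by at least $\pi\|y_C-y\|^2\ge\|\mathbb E[\mathbf 1_C(b-y)]\|^2$. Every $[0,1]$-valued function $p$ on the list is an average of indicators. Hence every such function satisfies
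$$\|\mathbb E[p\,(b-y)]\|\le\sqrt\rho. \tag{8}$$

Fix a set $J$ of $\ell$ coordinates. Give $b$ the label $Z=U\cap J$ if $|U\cap J|\le m$, and $Z=\emptyset$ otherwise. There are at most $(e\ell/m)^m$ labels. Using $y+t\,\sigma|_Z$ as the center for label $Z$ shows that, for every real $t$,
$$\rho\ge2t\,\mathbb E\langle b-y,\sigma|_Z\rangle-t^2\,\mathbb E|Z|.$$

Now choose $J$ uniformly at random. Given $b$, each $j\in U$ belongs to $Z$ with the same probability $\theta p$, where $p\in[0,1]$ depends only on $|U|$. Set $p=1$ if $U$ is empty. Conditionally on $j\in J$, the expected number of other elements of $U\cap J$ is at most $\theta|U|$. Markov's inequality gives $p\ge1-\theta|U|/m$, so $\mathbb Ep\ge1-10^{-4}$. Averaging over $J$,
$$\rho\ge2t\theta\Gamma-t^2\theta s,\qquad\text{where }\Gamma=\mathbb E\big[p\,\langle b-y,\sigma|_U\rangle\big].$$

We have $\langle b,\sigma|_U\rangle=\langle b,\sigma\rangle=\|y\|_1+\langle b-y,\sigma\rangle$ and $|\langle y,\sigma|_U\rangle|\le2\sqrt{|U|}$. By (8) and $s<10^{-4}D$,
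$$\Gamma\ge(\mathbb Ep)\|y\|_1-\sqrt{\rho D}-2\sqrt s\ge\sqrt D/20.$$
Taking $t=\Gamma/s$ gives $\rho\ge\theta\Gamma^2/s\ge\ell/(400s)$. ∎

### 5.5. Main result

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $\kappa\ge2$ and $k\ge2^{1/\sqrt\epsilon}\kappa$. Then there is a non-negative matrix $A$, with $n$ rows and*
$$\|A\|_F^2\le\kappa\|A-A_{\lceil k/\epsilon\rceil}\|_F^2\le\kappa\,\mathrm{opt}_k(A),$$
*such that every $(k,\epsilon)$-sparsifier $B$ of $A$ satisfies*
$$\mathrm{nnz}(B)\ge n\,e^{c/\sqrt\epsilon}\,\kappa\ln(k/\kappa).$$

*Proof.* Take the matrix of Section 5.1, which satisfies (5). Write $g=g_L$. By Lemmas 5 and 6, $\|g\|^2=1+O(c_0^2)$, and $\|g|_T\|\le\sqrt{|T|/D}+O(c_0)$ for every $T$.

Let $T=\{j:|g(j)|>4/\sqrt D\}$, so that $|T|/D\le\|g\|^2/16$. Fix $c_0$ small enough that $3/4\le\|g\|^2\le2$, $\|g|_T\|\le1/2$ and $24c_0^2\le10^{-4}$. Then
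$$\frac12\le\sum_{j\notin T}g(j)^2\le\frac{4}{\sqrt D}\|g\|_1.$$
Now $\sqrt2\,g$ is the sum of the two disjointly supported root means. One of them, say $y$, therefore satisfies $\|y\|_1\ge\sqrt D/12$ and $\|y\|\le2$.

We apply Lemma 7 to the $N/2$ rows of $B'$ of this root type, with $\ell=2^{L/2}m$. The number of parts in that lemma is at most $(e\,2^{L/2})^m\le2^{Lm}\le\sqrt k$. Splitting this type and leaving the other types intact thus gives at most $k/2+\sqrt k\le k-1$ parts, all of cost zero in $A'$. By (6), the hypothesis of Lemma 7 holds with $\rho=24\eta/\kappa\le10^{-4}$.

Both $mD/\ell=2^{L/2+1}qm$ and $\ell/\rho$ are at least $2^{L/2}\kappa m$. Using $n=N(L+3)$ and $m\ge\log_2(k/\kappa)/(4L)$, we conclude that
$$\frac{\mathrm{nnz}(B)}n\ge\frac{10^{-4}\,2^{L/2}}{8L(L+3)}\,\kappa\log_2(k/\kappa).$$
Since $L\ge c_0/\sqrt\epsilon-2$, this proves the theorem for suitable $c$ and $\epsilon_0$. ∎

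Combining Theorems 2 and 3, and decreasing $\epsilon_0$ if necessary, gives our main conclusion.

**Corollary 2.** *There are absolute constants $c,C,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, $\kappa\ge2$ and $k\ge2^{1/\sqrt\epsilon}\kappa$,*
$$e^{c/\sqrt\epsilon}\kappa\ln(k/\kappa)\le s(k,\kappa,\epsilon)\le e^{C/\sqrt\epsilon}\kappa\ln k.$$
*If also $\kappa\le k^{0.99}$, then $s(k,\kappa,\epsilon)=e^{\Theta(1/\sqrt\epsilon)}\kappa\ln k$.*

Two choices of parameters are worth recording.

- Take $\kappa=2$ and $k=\lceil2^{1+1/\sqrt\epsilon}\rceil$. The hard matrix satisfies the spectral hypothesis of Sinha (2018). It needs $k^{\Omega(1)}$ entries per row although $1/\epsilon=O(\log^2k)$, which rules out any bound $k^{o(1)}\mathrm{poly}(1/\epsilon)$.
- Take $\epsilon=\epsilon_0$ and $\kappa=2^{-1/\sqrt{\epsilon_0}}k$, with $k$ large. Then $\Omega(k)$ entries per row are needed. Without a bound on $\kappa$, selecting entries therefore cannot improve on the linear dependence on $k$ that Cohen et al. (2015) obtain by selecting columns.

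**Remark.** The hard matrix contains zeros. This is unavoidable under Definition 1, which would allow a matrix without zeros to be overwritten by its random projection. The bound does extend to positive matrices if the rescaling factors are capped by any fixed number. Replace the zeros of $A$ by a small $\nu>0$, which preserves the condition on $\kappa$ because (5) is strict. If sparsifiers below the bound existed for arbitrarily small $\nu$, a limit point of them would contradict Theorem 3.

### 5.6. Sparsifiers that preserve the centroid

Write $\bar a$ and $\bar b$ for the means of all rows of $A$ and $B$.

**Proposition 1.** *Let $k\ge4$, $\kappa\ge2$ and $0<\epsilon\le10^{-5}$. For every even $n\ge8k$, there is a matrix $A$ with $n$ rows and $\|A\|_F^2\le\kappa\,\mathrm{opt}_k(A)$ such that every $(k,\epsilon)$-sparsifier $B$ with $\|\bar b-\bar a\|\le\|\bar a\|/4$ has $\Omega(nk\kappa/\epsilon)$ non-zero entries.*

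*Proof.* Let $N=n/2$ and $D=\lceil k^2\kappa/\epsilon\rceil$. Let $A'$ consist of $N$ copies of $x=(1,\dots,1)/\sqrt D$, and form $A$ as in Section 5.1 with $\lambda^2=4/\kappa$. Then
$$\|A\|_F^2\le3N\le\kappa\lambda^2(N-k)\le\kappa\,\mathrm{opt}_k(A).$$

Since $\|\bar a\|\le1$, the mean $y$ of the rows of $B'$ satisfies $\|y-x\|\le1/2$. Hence $\|y\|\le2$ and $\|y\|_1\ge\sqrt D\,\langle y,x\rangle\ge\sqrt D/2$.

As in (6), splitting the rows of $B'$ into at most $k-1$ parts lowers their cost per row by at most $\rho=2\epsilon\lambda^2=8\epsilon/\kappa$. Lemma 7 with $m=1$ and $\ell=\lfloor(k-1)/3\rfloor$ gives the claim. ∎

For this matrix, independent unbiased sampling with retention probabilities at least $p$ has $\mathbb E\|\bar b-\bar a\|^2=O(1/(pn))$, while $\|\bar a\|\ge1/2$. The proposition therefore applies to it with high probability once $pn$ is large. Its linear dependence on $k$ for preserving all costs cannot be removed by a better analysis.

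## 6. Conclusion

We studied how many entries of a matrix with $\|A\|_F^2\le\kappa\,\mathrm{opt}_k(A)$ must be kept to preserve every k-means cost within $1\pm\epsilon$. For small $\epsilon$, $2\le\kappa\le k^{0.99}$ and $k\ge2^{1/\sqrt\epsilon}\kappa$, the worst-case answer is $e^{\Theta(1/\sqrt\epsilon)}\kappa\log k$ per row. It is attained by a scheme that looks at one row at a time. The constants in our analysis are large, and we make no claim about empirical performance.

Two questions remain open. (a) Can a data-dependent scheme replace $\log k$ by $\log(k/\kappa)$ when $\kappa=k^{1-o(1)}$? (b) What is the right constant in the exponent?
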